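Claude

*Autonomous unpublished manuscript*

INERTIAL FORWARD-BACKWARD SPLITTING WITHOUT AN ONLINE RULE: A CUBE-ROOT LAW FOR WEAKLY CONVEX PROBLEMS AND A FAILURE OF FISTA ON SCAD

**Abstract.** We study inertial forward-backward splitting, with parameters fixed in advance, for minimizing $F=f+g$. Here $f$ is convex and $L$-smooth, $g$ is $\ell$-weakly convex, $0<\ell\le L/12$, and $\Delta=F(x^0)-\inf F<\infty$. Accuracy is measured by the smallest squared subgradient norm among the first $N$ iterates, for large $N$. One or two suitable constant inertial parameters improve the classical bound $O(L\Delta/N)$ to $O(L^{2/3}\ell^{1/3}\Delta/N)$. No number of constant parameters gives a better order, provided the inertia is damped and the step size is at most $2/L$. The same barrier holds for damped constant-coefficient gradient methods on smooth weakly convex functions. A periodic inertial parameter breaks the barrier and gives $O(\sqrt{L\ell}\,\Delta/N)$, the optimal order for linear-span first-order methods. Finally, we construct SCAD penalty problems in two variables on which FISTA, started at the origin with step size $1/L$, does not converge and has a non-stationary cluster point.

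**Keywords.** FISTA; Forward-backward splitting; Lower complexity bound; Multi-step inertia; SCAD penalty; Weak convexity.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. We are concerned with the problem

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g+\frac\ell2\|\cdot\|^2$ is convex. A leading example is least squares with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li [6], where $\ell$ is often much smaller than $L$. We measure stationarity by $\operatorname{res}(x):=\operatorname{dist}(0,\partial F(x))$ and write $\Delta:=F(x^0)-\inf F$. The forward-backward method with step size $1/L$ gives $\min_{k\le N}\operatorname{res}(x^k)^2=O(L\Delta/N)$.

Following Polyak [21] and Alvarez and Attouch [1], one tries to gain speed by extrapolating first:

$$w^k=x^k+\sum_{j=1}^m\alpha_j(x^{k+1-j}-x^{k-j}),\qquad x^{k+1}=\operatorname{prox}_{\lambda g}(w^k-\lambda\nabla f(w^k)).\tag{1.2}$$

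FISTA [3, 5] has $m=1$ and a parameter that tends to one. Prompted by examples of Poon and Liang [22], Jolaoso, Shehu, Yao and Xu [9] took two constant parameters, $\alpha_1=\theta\ge0$ and $\alpha_2=\delta\le0$. They proved weak convergence for monotone inclusions with no online rule, that is, without adjusting the parameters to the iterates. They also reported favorable comparisons with FISTA on SCAD problems, which their theorem does not cover.

For nonconvex problems, convergence of inertial methods is proved in [17, 19, 25, 26], with asymptotic rates under error bounds or the Kurdyka-Łojasiewicz property. We know of no worst-case bound for (1.2) with constant parameters that improves on the order $L\Delta/N$. The order $\sqrt{L\ell}\,\Delta/N$ is reached, sometimes up to logarithms, by nested methods that solve regularized subproblems [4, 12, 13]. It cannot be improved by linear-span first-order methods, even for smooth problems [27]. Other authors modify FISTA to make it safe on nonconvex problems [7, 16]. Li and Lin [16] record as unknown whether the unmodified method converges to a critical point.

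**Motivation and Innovation.** The SCAD experiments in [9] raise three questions. Does inertia with no online rule provably accelerate the method on (1.1)? How much can further inertial parameters add? Does FISTA, the benchmark, converge at all on SCAD problems?

For strongly convex problems, methods with constant coefficients attain the optimal linear rate; see [24]. For smooth convex problems they do not accelerate [2]. We find that the weakly convex case lies strictly between these two. For $\ell\le L/12$, our contributions are as follows.

- With suitable constants $\theta\ge0\ge\delta$, the method of [9] has the rate $O(L^{2/3}\ell^{1/3}\Delta/N)$ once $N$ exceeds a multiple of $(L/\ell)^{2/3}$ (Theorem 3.1 and Corollary 3.1).
- For every $m$, all damped constant parameters (Definition 2.2) and all $\lambda\le2/L$, the worst case of (1.2) is at least $L^{2/3}\ell^{1/3}\Delta/(7N)$ for large $N$ (Theorem 3.2). The barrier extends to the heavy-ball method and other damped constant-coefficient gradient methods (Corollary 3.2).
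- One periodic parameter, prescribed from $L/\ell$, attains $O(\sqrt{L\ell}\,\Delta/N)$ without subproblems or tests (Theorem 3.3).

We also show that FISTA with step size $1/L$ can fail to converge on a SCAD problem in $\mathbb R^2$ (Theorem 4.1).

**Organization.** Section 2 collects notation and a basic inequality. Section 3 contains the upper and lower bounds. Section 4 treats SCAD penalty problems, and Section 5 lists what remains open.

## 2. PRELIMINARIES

**Definition 2.1.** A proper lower semicontinuous function $g:H\to\mathbb R\cup\{+\infty\}$ is *$\ell$-weakly convex* if $\tilde g:=g+\frac\ell2\|\cdot\|^2$ is convex. We put $\partial g(x):=\partial\tilde g(x)-\ell x$ and $\partial F:=\nabla f+\partial g$. A point $x$ is *stationary* if $0\in\partial F(x)$.

For $\lambda\ell<1$, the map $\operatorname{prox}_{\lambda g}=(I+\lambda\partial g)^{-1}$ is single-valued and Lipschitz on $H$.

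**Definition 2.2.** The parameters $\alpha_1,\dots,\alpha_m\in\mathbb R$ are *damped* if $q(z):=1-\sum_j\alpha_jz^j$ has no zero with $|z|\le1$.

Equivalently, the steps of (1.2) tend to zero from any initial history when $F$ is constant. For two parameters $\theta\ge0\ge\delta$, this means $\theta+\delta<1$ and $\delta>-1$.

**Remark 2.1.** In [9], the SCAD problem is split as $(f-\frac\ell2\|\cdot\|^2)+\tilde g$. A forward-backward step of size $\tilde\lambda$ for that splitting, from $w$ to $x$, reads
$$(1+\tilde\lambda\ell)(w-x)\in\tilde\lambda(\nabla f(w)+\partial g(x)).$$
This is our step with $\lambda=\tilde\lambda/(1+\tilde\lambda\ell)$. Hence our setting also covers a smooth nonconvex term plus a convex term.

Replacing $(f,g)$ by $(\lambda f,\lambda g)$ makes the step size one and multiplies $L,\ell,\Delta$ and $\operatorname{res}$ by $\lambda$. **We therefore take $\lambda=1$ in the proofs of Section 3.** We always start from rest, so $x^k=x^0$ for $k<0$, and we write
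$$v^k:=x^k-x^{k-1},\qquad G^k:=w^{k-1}-x^k\ \ (k\ge1),\qquad F_k:=F(x^k).$$

**Lemma 2.1.** *Let $\lambda=1$, $L\le1$, $0\le\ell<1$ and $x^k=\operatorname{prox}_g(w^{k-1}-\nabla f(w^{k-1}))$. Then $\operatorname{res}(x^k)\le\|G^k\|$, and for all $y\in H$,*

$$F_k-F(y)\le\langle G^k,x^k-y\rangle+\tfrac L2\|G^k\|^2+\tfrac\ell2\|x^k-y\|^2.\tag{2.1}$$

*Proof.* Put $w=w^{k-1}$, so that $G^k-\nabla f(w)\in\partial g(x^k)$. Then $(I-\nabla f)w-(I-\nabla f)x^k\in\partial F(x^k)$, and $I-\nabla f$ is nonexpansive. This proves the first claim. Smoothness and convexity give
$$f(x^k)\le f(y)+\langle\nabla f(w),x^k-y\rangle+\tfrac L2\|G^k\|^2.$$
Adding the subgradient inequality for the weakly convex function $g$ gives (2.1). □

In particular,

$$F_k-F_{k-1}\le\langle G^k,v^k\rangle+\tfrac L2\|G^k\|^2+\tfrac\ell2\|v^k\|^2.\tag{2.2}$$

If $w^k=x^k+\theta_kv^k$ for all $k$, then $G^k+v^k=\theta_{k-1}v^{k-1}$, and (2.2) yields

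$$F_k-F_{k-1}\le\tfrac12\theta_{k-1}^2\|v^{k-1}\|^2-\tfrac{1-\ell}2\|v^k\|^2.\tag{2.3}$$

## 3. MAIN RESULTS

**Assumption 3.1.** (i) $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g$ is $\ell$-weakly convex with $\ell>0$.

(ii) $\Delta=F(x^0)-\inf F<\infty$ and $0<\lambda<1/\ell$.

### 3.1. Acceleration by constant inertial parameters

The following is Algorithm 2 of [9], started from rest.

---
**Algorithm 1** Two constant inertial parameters

1: Set $x^{-2}=x^{-1}=x^0$.

2: For $k=0,1,\dots$, compute
$$\begin{cases}w^k=x^k+\theta(x^k-x^{k-1})+\delta(x^{k-1}-x^{k-2}),\\ x^{k+1}=\operatorname{prox}_{\lambda g}(w^k-\lambda\nabla f(w^k)).\end{cases}$$

---

**Assumption 3.2.** $\theta=\rho+\tau$ and $\delta=-\rho\tau$, where

(i) $\rho=1-\sigma$ with $2\lambda\ell\le\sigma\le1$;

(ii) $0\le\tau<\frac13$ and $\gamma:=1-3\tau-\lambda L(1-\tau)^2>0$.

Thus $q(z)=(1-\rho z)(1-\tau z)$ and $\theta\ge0\ge\delta$. Condition (ii) implies $\lambda L<1$, and for $\tau=0$ it asks nothing more.

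**Lemma 3.1.** *Let $\lambda=1$ and let Assumptions 3.1 and 3.2 hold. Then $F_k\le F_0$ for all $k$, the sequence $\{F_k\}$ converges, and*
$$S:=\sum_{k\ge1}\|v^k\|^2\le\frac{6\Delta}\sigma,\qquad\sum_{k\ge1}\|G^k\|^2\le\frac{11\Delta}\gamma.$$

*Proof.* For $|z|=1$ we have
$$|1-\rho z|^2=\sigma^2+\rho|1-z|^2,\qquad\operatorname{Re}[(1-z)(1-\tau z)]=\tfrac12|1-z|^2(1-\tau-2\tau\operatorname{Re}z).$$
Since $L<1$, we also have $1-\tau-2\tau\operatorname{Re}z-L|1-\tau z|^2\ge\gamma$. Writing $q=(\sigma+\rho(1-z))(1-\tau z)$, we obtain
$$\operatorname{Re}q-\tfrac L2|q|^2-\tfrac\ell2\ \ge\ \tfrac{\rho\gamma}2|1-z|^2+\tfrac{\sigma(1-\tau^2)}2-\tfrac\sigma4\ \ge\ \tfrac{\rho\gamma}2|1-z|^2+\tfrac\sigma6.$$
The last expression is at least $\max\{\sigma/6,\ \gamma|q|^2/11\}$.

Sum (2.2) over $1\le k\le n$. Recall that $G^k=-(v^k-\theta v^{k-1}-\delta v^{k-2})$, and put $V(z)=\sum_{k\le n}v^kz^k$. The coefficients of $-qV$ up to degree $n$ are $G^1,\dots,G^n$. Parseval's identity therefore gives
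$$F_0-F_n\ge\int\big(\operatorname{Re}q-\tfrac L2|q|^2-\tfrac\ell2\big)\|V\|^2\ge\max\Big\{\frac\sigma6\sum_{k\le n}\|v^k\|^2,\ \frac\gamma{11}\sum_{k\le n}\|G^k\|^2\Big\},$$
where $\int$ is the mean over the unit circle. This proves the inequalities. The right side of (2.2) is now absolutely summable and $F$ is bounded below, so $\{F_k\}$ converges. □

Lemma 3.1 gives only the classical order. The gain comes from comparing each iterate with *later* ones.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is an absolute constant $C$ such that Algorithm 1 satisfies, for every $N\ge1$,*

$$\sum_{k\ge N}\operatorname{res}(x^k)^2\le\sum_{k\ge N}\frac{\|G^k\|^2}{\lambda^2}\le\frac{C\Delta}{\gamma\lambda}\min\Big\{1,\ \sigma+\frac{\lambda\ell}{\sigma^2}+\frac1{\sigma N}\Big\}.\tag{3.1}$$

*Proof.* The first entry of the minimum comes from Lemma 3.1. For the second, define
$$\bar F_k=\sigma\sum_{j\ge0}\rho^jF_{k+j},\quad\bar v^k=\sigma\sum_{j\ge0}\rho^jv^{k+j},\quad U_k=F_k-\bar F_{k+1},\quad e^k=v^k-\bar v^{k+1}.$$
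Then $\sigma U_k=\bar F_k-\bar F_{k+1}$, $U_k\to0$ and $\sum_k\|e^k\|^2\le4S$.

Take $y=x^{k+n}$ in (2.1), multiply by $\sigma^2\rho^{n-1}$, sum over $n\ge1$, and add (2.2). This gives

$$U_k-U_{k-1}\le\langle G^k,e^k\rangle+\tfrac{(1+\sigma)L}2\|G^k\|^2+\ell E_k,\tag{3.2}$$

where $2E_k=\|v^k\|^2+\sigma^2\sum_n\rho^{n-1}\|x^{k+n}-x^k\|^2$. Since $\sum_k\|x^{k+n}-x^k\|^2\le n^2S$,
$$\sum_kE_k\le\tfrac12\Big(1+\frac{1+\rho}\sigma\Big)S=\frac S\sigma.$$

Write $[X_k]:=\sum_{k\ge1}\min\{k/N,1\}X_k$. Shifting the index of a summable sequence by one changes $[X_k]$ by at most $N^{-1}\sum|X_k|$. We write $\simeq$ for equality up to an absolute constant times $S/N$.

Put $d^k=v^k-v^{k-1}$ and $p^k=v^k-\tau v^{k-1}=(1-\tau)v^k+\tau d^k$. Then
$$G^k=-(p^k-\rho p^{k-1}),\qquad e^k-\rho e^{k+1}=-d^{k+1}.$$
Shifting indices, and using $2\langle v^k,d^{k+1}\rangle=\|v^{k+1}\|^2-\|v^k\|^2-\|d^{k+1}\|^2$, we get

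$$[\langle G^k,e^k\rangle]\simeq[\langle p^k,d^{k+1}\rangle]\simeq-\tfrac{1-\tau}2[\|d^k\|^2]+\tau[\langle d^k,d^{k-1}\rangle],\tag{3.3}$$

$$[\|G^k\|^2]\simeq\rho[\|d^k-\tau d^{k-1}\|^2]+\sigma^2[\|p^k\|^2].\tag{3.4}$$

Apply $[\,\cdot\,]$ to (3.2), insert (3.3) and (3.4), and use $(1+\sigma)\rho\le1$. The cross term $[\langle d^k,d^{k-1}\rangle]$ then has coefficient $\tau(1-L)\ge0$. Bounding it by the Cauchy-Schwarz inequality leaves $[\|d^k\|^2]$ with coefficient
$$-\tfrac{1-\tau}2+\tfrac L2(1+\tau^2)+\tau(1-L)=-\tfrac\gamma2.$$
On the left side of (3.2),
$$[U_k-U_{k-1}]=-\frac1N\sum_{k=0}^{N-1}U_k=-\frac{\bar F_0-\bar F_N}{\sigma N}\ge-\frac\Delta{\sigma N}.$$
Hence, with an absolute constant $C'$,
$$\frac\gamma2[\|d^k\|^2]\le C'\Big(\sigma^2+\frac\ell\sigma+\frac1N\Big)S+\frac\Delta{\sigma N}.$$
Now (3.4) and $S\le6\Delta/\sigma$ give (3.1). □

**Corollary 3.1.** *Let Assumption 3.1 hold with $\ell\le L/2$ and $\lambda=1/(2L)$. Choose $0\le\tau\le\frac1{10}$ and $\sigma=(\ell/2L)^{1/3}$. Then, with an absolute constant $C$,*
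$$\min_{1\le k\le2N}\operatorname{res}(x^k)^2\le C\,\frac{L^{2/3}\ell^{1/3}\Delta}N\qquad\text{for all }N\ge(2L/\ell)^{2/3}.$$

*Proof.* Assumption 3.2 holds with $\gamma>1/4$, and the sum inside the minimum in (3.1) is at most $3\sigma$. □

### 3.2. The cube-root barrier

We treat a wider class of recursions. Let $q=\sum q_jz^j$ and $r=\sum r_jz^j$ be real polynomials of degree at most $m$ such that

$$q(0)=r(0)=1,\qquad q(z)\ne0\ \text{ for }|z|\le1,\qquad s:=r(1)/q(1)>0.\tag{3.5}$$

For an $\ell$-weakly convex $F$ with $0<\ell<1$, consider

$$\sum_jq_jv^{k-j}=-\sum_jr_jG^{k-j},\qquad G^k\in\partial F(x^k)\qquad(k\ge1),\tag{3.6}$$

with $v^k=G^k=0$ for $k\le0$. Since $x^k+G^k$ is determined by the past, (3.6) has a unique solution. For $r=1$ it is (1.2) with $f=0$ and $\lambda=1$.

Put $\eta=r/q=\sum_{j\ge0}\eta_jz^j$. For $n\in\mathbb Z$ and $|z|=1$, define
$$\phi_n(z):=\operatorname{Re}\Big[\eta(z)\frac{1-z^n}{1-z}\Big],\qquad\phi_n(1)=sn.$$
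Call a pair $(c,\beta)$, with $c\ge0$ and $\beta>0$, *admissible* if some probability measure $\nu$ on the unit circle satisfies

$$\int\phi_n\,d\nu\le cn+\beta n^2\qquad\text{for all }n\in\mathbb Z.\tag{3.7}$$

Since $|\phi_n|\le|n|\max_{|z|=1}|\eta|$, condition (3.7) is automatic for large $|n|$. By Carathéodory's theorem we may therefore take $\nu$ finitely supported.

The next lemma turns an admissible pair into a hard instance. It uses convex interpolation as in [23]. Rotating trajectories and their mixtures were used for the heavy-ball method in [8, 20], and frequency-domain analysis of optimization methods is developed in [15]. Here we add a uniform drift, which lets weak convexity sustain the rotations.

**Lemma 3.2.** *Let $(c,\beta)$ be admissible and $c':=c+4\beta/(\ell s)$. There are $d$ and $C$ such that, for every $N$, some $\ell$-weakly convex $F:\mathbb R^d\to\mathbb R$ satisfies, along (3.6),*
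$$F(x^0)-\inf F\le c'N+C,\qquad\operatorname{res}(x^k)\ge1\quad(1\le k\le N).$$

*Proof.* We first construct triples $(x^k,G^k,F_k)$ and then a function through them. Define the gaps
$$\Gamma_{jk}:=F_j-F_k-\langle G^k,x^j-x^k\rangle+\tfrac\ell2\|x^j-x^k\|^2.$$

*Step 1: a two-sided trajectory.* Let $\nu$ have masses $\nu_1,\dots,\nu_p$ at $z_1,\dots,z_p$. Add $z_0=1$ and $\nu_0=4\beta/(\ell s^2)$. In $\mathbb C^{p+1}$, viewed as a real space, put
$$\zeta^k=\big(\sqrt{\nu_i}\,z_i^{-k}/q(z_i)\big)_{i=0}^p,\qquad G^k=\sum_jq_j\zeta^{k-j},\qquad v^k=-\sum_jr_j\zeta^{k-j},\qquad F_k=-c'k,$$
and let $x^k-x^{k-1}=v^k$. The linear relation in (3.6) holds and $\|G^k\|^2=1+\nu_0$. Moreover,
$$\langle G^k,x^{k-n}-x^k\rangle=\sum_{i=0}^p\nu_i\phi_n(z_i)\le c'n+\beta n^2.$$
The coordinate $i=0$ alone gives $\frac\ell2\|x^{k-n}-x^k\|^2\ge2\beta n^2$. Hence $\Gamma_{jk}\ge\beta(j-k)^2$.

*Step 2: starting from rest.* Let $\xi^k$ solve (3.6) for the function $\xi\mapsto\xi$ on $\mathbb R$, with $\xi^0=0$. Its increments $-(\eta_0+\dots+\eta_{k-1})$ tend to $-s$. So there is $k_0$ such that $\xi^j\ne\xi^k$ whenever $j\ne k$ and $\max\{j,k\}>k_0$.

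Replace $\zeta^k$ by $0$ for $k\le k_0$, recompute $G^k$ and $v^k$, and put $x^0=0$ and $F_k=-c'\max\{k-k_0,0\}$. The linear relation in (3.6) still holds. From now on $j\ge0$ and $k\ge1$.

The gaps vanish if $j,k\le k_0$ and are unchanged if $j,k>k_0+m$. If one index is at most $k_0+m$ and the other tends to infinity, then $\Gamma_{jk}\to\infty$, because its last term grows quadratically and the others at most linearly. So there is $k_1\ge k_0+m$ such that $\Gamma_{jk}>0$ whenever $j\ne k$ and $\max\{j,k\}>k_1$.

*Step 3: repairing finitely many gaps.* Append a real coordinate that follows (3.6), from $0$, for the convex function $h(\xi)=\max\{R\xi,-R'\}$. Add its values of $h$ to $F_k$. Given $R\ge1$, choose $R'>0$ so large that its first $k_1$ iterates are $R\xi^k$, with subgradient $R$.

By convexity, no gap decreases. For $j,k\le k_1$, the gap increases by $\frac\ell2R^2(\xi^j-\xi^k)^2$. For large $R$ we therefore have $\Gamma_{jk}>0$, except when $j,k\le k_0$ and $\xi^j=\xi^k$. In that case $\Gamma_{jk}=0$, and the two triples coincide if $j\ge1$. Also, $\|G^k\|\ge1$ for all $k\ge1$.

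*Step 4: the function.* Put
$$F(x)=\max\Big\{-c'N-R'-1,\ \max_{1\le k\le N}\big(F_k+\langle G^k,x-x^k\rangle-\tfrac\ell2\|x-x^k\|^2\big)\Big\}.$$
This function is $\ell$-weakly convex, and $F(x^0)\le0$. At each $x^k$ with $1\le k\le N$, exactly one distinct piece is active, so $\partial F(x^k)=\{G^k\}$. By uniqueness, these points are the iterates of (3.6). The claim holds with $C=R'+1$. □

The next lemma is the heart of the lower bound, since its constants do not depend on the method. Its proof borrows Lindley's equation [18] and Kingman's moment bound [11] from queueing theory.

**Lemma 3.3.** *Under (3.5), for every $K\ge2$ there is $c\in[0,K]$ such that $(c,1/K)$ is admissible.*

*Proof.* Choose $n_0$ so that (3.7), with $\beta=1/K$, is automatic for $|n|>n_0$ and all $c\in[0,K]$. We must show that the convex hull of the compact set
$$\big\{(\phi_n(z)-cn-n^2/K)_{|n|\le n_0}:\ |z|=1,\ 0\le c\le K\big\}$$
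meets the nonpositive orthant. If it does not, separation gives a bounded integer-valued random variable $X$ with

$$\mathbb E\phi_X(z)>c\,\mathbb EX+\mathbb EX^2/K\qquad\text{for all }|z|=1,\ c\in[0,K].\tag{3.8}$$

Taking $z=1$ and $c=0$ shows that $\mathbb EX>0$.

Let $X_1,X_2,\dots$ be independent copies of $X$, independent of $X$, and put $Y=\sup_{n\ge0}(-X_1-\dots-X_n)$. By Chernoff's bound, $Y$ has exponential tails. Splitting off the first step shows that $(Y-X)^+$ has the same law as $Y$. Let $J=(X-Y)^+$. Then
$$(Y-X)^+=Y-X+J,\qquad(Y-X)^2=((Y-X)^+)^2+J^2,\qquad z^{-(Y-X)^+}-z^{X-Y}=1-z^J.$$
Put $y=\mathbb EY$ and $u(z)=\mathbb Ez^Y=\sum_{j\ge0}u_jz^j$. Taking expectations gives, for $|z|=1$,

$$\mathbb EJ=\mathbb EX,\qquad2y\,\mathbb EX\le\mathbb EX^2,\qquad\overline{u(z)}\,\mathbb E(1-z^X)=\mathbb E(1-z^J).\tag{3.9}$$

The last identity implies
$$|u(z)|^2\,\mathbb E\phi_X(z)=\operatorname{Re}\Big[\eta(z)\,u(z)\,\mathbb E\sum_{0\le i<J}z^i\Big].$$
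The function in brackets is analytic in the disc and continuous up to its boundary. Its mean on the circle is therefore its value at $0$, namely $u_0\mathbb P(J\ge1)\le\|u\|_2\,\mathbb EX$, where $\|u\|_2^2=\sum u_j^2$. Hence
$$\min_{|z|=1}\mathbb E\phi_X(z)\le\mathbb EX/\|u\|_2.$$

If $y>0$, take $t=\sqrt{y/(1+y)}$. The inequalities of Jensen and Cauchy-Schwarz give $t^y\le u(t)\le\|u\|_2\sqrt{1+y}$. Thus $\|u\|_2^{-2}\le e(1+y)$, which also holds if $y=0$. Consequently,
$$\frac1{\|u\|_2}\le\frac K2+\frac{e(1+y)}{2K}\le K+\frac{2y}K.$$
By (3.9), $\min_z\mathbb E\phi_X(z)\le K\,\mathbb EX+\mathbb EX^2/K$. This contradicts (3.8) with $c=K$. □

**Theorem 3.2.** *Let $\alpha_1,\dots,\alpha_m$ be damped and $0<\lambda\ell<1$. There are $d$ and $N_0$ such that, for every $N\ge N_0$, some problem on $\mathbb R^d$ satisfying Assumption 3.1, with $f=0$ and $\Delta>0$, has iterates (1.2) with*

$$\min_{1\le k\le N}\operatorname{res}(x^k)^2\ge\frac{(\lambda\ell)^{1/3}}4\cdot\frac\Delta{\lambda N}.\tag{3.10}$$

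(i) *If $\lambda\le2/L$, the right side is at least $L^{2/3}\ell^{1/3}\Delta/(7N)$.*

(ii) *For Algorithm 1 under Assumption 3.2, the statement also holds with $\frac14(\lambda\ell)^{1/3}$ replaced by $\frac18\min\{1,\sigma+\lambda\ell/\sigma^2\}$.*

*Proof.* We show that every pair $q,r$ satisfying (3.5) has an admissible $(c,\beta)$ with

$$c'\le3\ell^{-1/3}.\tag{3.11}$$

Let $K=2\ell^{-1/3}$. The point mass at $z=1$ shows that $(s,\beta)$ is admissible for every $\beta>0$. This gives (3.11) if $s\le K$. If $s>K$, Lemma 3.3 gives $c'\le K+4/(\ell K^2)=3\ell^{-1/3}$.

Now apply Lemma 3.2 with $r=1$. For large $N$ we have $\Delta\le4\ell^{-1/3}N$, which proves (3.10). Also $\Delta>0$, since otherwise $x^1=x^0$ would be stationary. Claim (i) follows from $4\cdot2^{2/3}<7$.

For (ii), note that $1/\sigma\le s\le3/(2\sigma)$. The point mass at $1$ thus gives $c'\le2/\sigma$. Next, $\eta_j\ge\rho^j\ge1-j\sigma$. For the uniform measure, $\int\phi_n\,d\nu$ equals $1$ if $n\ge1$ and equals $-\sum_{j=1}^{|n|}\eta_j$ if $n<0$. Hence $(1,\sigma)$ is admissible, which gives $c'\le1+4\sigma^2/\ell$. The better of the two choices has
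$$1/c'\ge\max\big\{\tfrac\sigma2,\ \tfrac15\min\{1,\ell/\sigma^2\}\big\}\ge\tfrac17\min\{1,\sigma+\ell/\sigma^2\},$$
and Lemma 3.2 completes the proof. □

The barrier is not caused by nonsmoothness or by the form of (1.2). Consider

$$w^{k+1}=w^k+\sum_{j=1}^m\alpha_j(w^{k+1-j}-w^{k-j})-\sum_{j=1}^mh_j\nabla\Phi(w^{k+1-j}),\tag{3.12}$$

where $w^k=w^0$ for $k<0$ and gradients with negative index are omitted. This class contains the heavy-ball method and Nesterov's method with constant momentum.

**Corollary 3.2.** *Let $\alpha_1,\dots,\alpha_m$ be damped, $\sum h_j>0$ and $0<\ell\le L$. For every sufficiently large $N$, there is an $\ell$-weakly convex $\Phi$ with an $L$-Lipschitz gradient such that (3.12) satisfies*
$$\min_{0\le k<N}\|\nabla\Phi(w^k)\|^2\ge\frac{L^{2/3}\ell^{1/3}\,(\Phi(w^0)-\inf\Phi)}{6N}>0.$$

*Proof.* Apply Lemma 3.2 and (3.11) with $r=(1-z)q+L\sum_jh_jz^j$ and with modulus $\ell'=\ell/(L+\ell)$. For the resulting $F$, put
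$$\Phi(w)=L\min_x\{F(x)+\tfrac12\|x-w\|^2\},\qquad w^0=x^0.$$
Then $\nabla\Phi=L(I-\operatorname{prox}_F)$, and $\operatorname{prox}_F$ is monotone and $(1-\ell')^{-1}$-Lipschitz. So $\Phi+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\Phi$ are convex, and $\nabla\Phi$ is $L$-Lipschitz.

The sequences $G^k=\nabla\Phi(w^{k-1})/L$ and $x^k=w^{k-1}-G^k$ solve (3.6). Hence $\|\nabla\Phi(w^k)\|\ge L$ for $k<N$. For large $N$ we also have $\Phi(w^0)-\inf\Phi\le4L(\ell')^{-1/3}N$. It remains to use $\ell'\ge\ell/(2L)$. □

**Remark 3.1.** (i) Fix $\gamma$. Theorems 3.1 and 3.2(ii) show that, as $N\to\infty$, the worst case of Algorithm 1 has the exact order
$$\min\{1,\ \sigma+\lambda\ell/\sigma^2\}\,\frac\Delta{\lambda N}.$$
It is smallest for $\sigma$ of order $(\lambda\ell)^{1/3}$.

(ii) For $2\lambda\ell\le\sigma\le\sqrt{\lambda\ell}$, the residuals tend to zero but their worst-case order is that of the non-inertial method. This range contains inertia of the size allowed by the threshold in [25], and also the tuning $\sigma=\sqrt{\lambda\ell}$ suggested by the strongly convex case.

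(iii) The lower bounds concern the iterates themselves, not averaged or post-processed points.

### 3.3. A periodic parameter breaks the barrier

We now repeat a prescribed inertial schedule. The schedule and the algebraic identity below are modelled on FISTA-G of Lee, Park and Ryu [14], a method for convex problems that follows work of Kim and Fessler [10]. The new point is that the errors caused by nonconvexity are paid for by the energy dissipated in the same period.

---
**Algorithm 2** One periodic inertial parameter

1: Put $n=\lceil\sqrt{L/\ell}\,\rceil$, $t_n=2$ and $t_k=1+\sqrt{t_{k+1}^2-t_{k+1}+1}$ for $k=n-1,\dots,0$.

2: Put $\theta_0=0$, $\theta_k=(t_{k+1}-1)/t_k$ for $1\le k<n$, and $\theta_{k+n}=\theta_k$.

3: For $k=0,1,\dots$, compute
$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{g/L}(w^k-\nabla f(w^k)/L).$$

---

**Theorem 3.3.** *Let Assumption 3.1 hold with $\lambda=1/L$ and $\ell\le L/12$. Then Algorithm 2 satisfies*
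$$\sum_{j\ge1}\operatorname{res}(x^{jn})^2\le432\,\ell\Delta.$$
*In particular, $\min_{1\le k\le N}\operatorname{res}(x^k)^2=O(\sqrt{L\ell}\,\Delta/N)$ for $N\ge n$.*

*Proof.* After scaling, $L=1$. Each period starts with zero inertia, so it suffices to prove $\|G^n\|^2\le432\,\ell(F_0-F_n)$.

Put $B_n=2$, $a_k=B_k/t_k$ and $B_{k-1}=B_k-a_k$ for $k=n,\dots,1$. Since $t_k(t_k-2)=t_{k+1}(t_{k+1}-1)$,

$$a_k=\theta_ka_{k+1},\quad B_{k+1}\theta_k^2=B_k-2a_k\quad(1\le k<n),\qquad B_n=2a_n.\tag{3.13}$$

The first relation gives $\sum_{k<j}a_kG^k=-a_j(G^j+v^j)$ for $1\le j\le n$. Hence
$$\sum_ka_k\langle G^k,x^k-x^n\rangle=\sum_ka_k\langle G^k+v^k,v^k\rangle.$$
Add (2.2) with weights $B_{k-1}$ for $1\le k\le n$, and (2.1) at $y=x^n$ with weights $a_k$ for $1\le k<n$. We obtain
$$B_0(F_n-F_0)+\tfrac12\|G^n\|^2\le\tfrac12\sum_{k=1}^n\big(B_k\theta_{k-1}^2\|v^{k-1}\|^2-(B_k-2a_k)\|v^k\|^2\big)+\ell E,$$
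where $2E=\sum_k(B_{k-1}\|v^k\|^2+a_k\|x^k-x^n\|^2)$. The sum on the right vanishes by (3.13), so

$$\|G^n\|^2\le2B_0(F_0-F_n)+2\ell E.\tag{3.14}$$

Since $t_{k+1}\ge2$, we have $\frac12\le t_k-t_{k+1}\le\frac12+\frac1{2t_{k+1}}\le\frac34$. Thus $t_k+1\le(t_{k+1}+1)(1+\frac1{2t_{k+1}})$, and $B_k(t_k+1)^2$ is nondecreasing in $k$. Therefore $B_k\le72/(n-k+6)^2$.

Put $M_j=n-j+7$. Summation by parts gives
$$B_{j-1}+\sum_{k<j}a_k(n-k)\le(n-j+2)B_{j-1}+\sum_{k\le j-2}B_k\le\frac{144}{M_j}.$$
As $\|x^k-x^n\|^2\le(n-k)\sum_{k<j\le n}\|v^j\|^2$, it follows that $E\le72\sum_{j=1}^n\|v^j\|^2/M_j$.

On the other hand, $1-\theta_k^2\ge1-\theta_k\ge3/(2t_k)\ge2/M_k$ for $1\le k\le n$. The condition $\ell\le1/12$ gives $\ell\le1/(n+6)\le1/M_k$. Summing (2.3), we get
$$F_0-F_n\ge\tfrac12\sum_{k=1}^n\|v^k\|^2/M_k.$$
Hence $E\le144(F_0-F_n)$. Since $B_0\le72\ell$, (3.14) gives the claim. □

## 4. APPLICATION TO SCAD PENALTY PROBLEMS

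For $a>2$ and $\kappa>0$, the SCAD penalty [6] is the even continuous function $p$ with
$$p(0)=0,\qquad p'(t)=\min\Big\{\kappa,\ \frac{(a\kappa-t)^+}{a-1}\Big\}\quad(t>0).$$
The SCAD penalty problem is

$$\min_x\ \tfrac12\|Ax-b\|^2+\sum_ip(x_i).\tag{4.1}$$

It satisfies Assumption 3.1(i) with $L=\|A\|^2$ and $\ell=1/(a-1)$, and $\Delta\le\frac12\|b\|^2$ when $x^0=0$. Thus Theorems 3.1 and 3.3 apply to it under their parameter conditions.

FISTA uses $w^k=x^k+\theta_k(x^k-x^{k-1})$ with parameters satisfying

$$\theta_k\in[0,1],\qquad\theta_k>0\ \text{ for }k\ge2,\qquad\theta_k\to1.\tag{4.2}$$

This includes the rules of [3] and [5]. We show that every such rule can fail on (4.1). The iterates oscillate in a shallow quadratic valley and meet the penalty only near the origin. When the period is suitably tuned, these encounters restore the lost energy, as the escapement of a clock does.

**Lemma 4.1.** *Let $\psi:\mathbb R\to\mathbb R$ be odd and Lipschitz, and let $u\mapsto u-\psi(u)$ be nondecreasing. Suppose that $\psi\ge0$ on $[0,\infty)$, $\psi=0$ on $[R,\infty)$, and $\psi(y_0)>0$ for some $y_0\in(0,R)$. Then there are arbitrarily small $\omega>0$ with the following property. For each sequence (4.2) there is $C$ such that the recursion*

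$$u^k=\cos^2\!\omega\,\big(\xi^k+\theta_k(\xi^k-\xi^{k-1})\big),\qquad\xi^{k+1}=u^k-\psi(u^k),\qquad\xi^{-1}=\xi^0,\tag{4.3}$$

*satisfies $\sup_k|\xi^k|\le|\xi^0|+C$ for all $\xi^0$, and $\limsup_k|\xi^k|\ge6R$ whenever $|\xi^0|\ge C$.*

*Proof.* The assumptions give $|u-\psi(u)|=|u|-|\psi(u)|$ and $|\psi|\le R$. Put $d=\psi(y_0)/(40R)\le1/40$ and $\omega=\pi/(K+d)$, where $K$ is a large integer.

*Step 1: the linear part.* Put $v^k=\xi^k-\xi^{k-1}$ and $Z_k=v^k+i\xi^k\tan\omega$. Then

$$Z_{k+1}=\cos\omega\,e^{i\omega}Z_k-(1+i\tan\omega)\big(\psi(u^k)+(1-\theta_k)v^k\cos^2\omega\big).\tag{4.4}$$

For large $k$, the part of (4.4) that is linear in $Z_k$ is a uniform contraction. Since $\psi$ is bounded, $Z_k$ differs from the solution with $\psi\equiv0$ by an amount bounded independently of $k$ and $\xi^0$.

That linear solution satisfies $|\xi^k|\le|\xi^0|$, by (2.3) with $\ell=0$. If $\xi^0\ne0$, it also has $Z_k\ne0$ for all $k$, because $\xi^1\ne0$ and $\theta_k>0$ for $k\ge2$. This proves the first claim. It also shows that, for any fixed $k_0$, we have $|Z_{k_0}|\ge18R$ once $|\xi^0|$ is large.

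Since $|Z_k|\le3\max\{|\xi^k|,|\xi^{k-1}|\}$, it remains to prove that $|Z_k|\ge18R$ infinitely often. Suppose instead that $k_1\ge k_0$ is the last such index.

Below, $o(1)$ denotes errors that become uniformly small when first $K$ and then $k_0$ are taken large. Note that $\cos^{2K}\omega\to1$. Suppose $k>k_1$, $j\le2K$ and $\psi(u^k)=\dots=\psi(u^{k+j-1})=0$. Then (4.4) gives $Z_{k+j}=e^{ij\omega}Z_k+o(1)$ and

$$\xi^{k+j}=\cos^j\!\omega\,\big(\xi^k\cos j\omega+v^k\cot\omega\sin j\omega\big)+o(1).\tag{4.5}$$

If only the first $j-1$ of these values of $\psi$ are known to vanish, the right side of (4.5) gives $u^{k+j-1}$.

*Step 2: a first passage.* Call $k>k_1$ a *passage* if $|\xi^k+v^k|\le\frac23|v^k|$. Its *speed* is $V=|v^k|<18R$ and its *position* is $y=-\operatorname{sgn}(v^k)(\xi^k+v^k)$.

By (4.4), $|Z_{k_1+1}|\ge17R-o(1)$. Suppose that $\psi(u^k)\ne0$ for some $k\in(k_1,k_1+2K]$. The first such $k$ has $|\xi^k+v^k|\le R+o(1)$ and $|v^k|=|Z_k|+o(1)$, so it is a passage.

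Otherwise, $Z_k$ makes almost a full turn, and $\xi^j\xi^{j+1}\le0$ for some $j\in[k_1+2,k_1+2K]$. Then $v^{j-1},v^j,v^{j+1}$ agree up to $o(1)$, and one of $|\xi^j|,|\xi^{j+1}|$ is at most $|v^{j+1}|/2$. So $j-1$ or $j$ is a passage. In both cases we obtain a passage with $V\ge16R$.

*Step 3: the return map.* Let $k$ be a passage with $V\ge11R$. By symmetry, assume that $v^k=-V$. Put

$$V'=V+\psi(y),\qquad y'=y-\psi(y)+dV'.\tag{4.6}$$

Then $\xi^{k+1}=y-\psi(y)+o(1)$ and $v^{k+1}=-V'+o(1)$. We have
$$V'-|y-\psi(y)|\ge V-|y|>3R,\qquad\cot\omega\sin j\omega\ge\cos\omega\quad(1\le j\le K-1).$$
So (4.5), started at $k+1$, shows inductively that $u^{k+j}<-R$ for $1\le j\le K-1$. Since $K\omega=\pi-d\omega$, it follows that
$$v^{k+K}=V'+o(1),\qquad\xi^{k+K}+v^{k+K}=-y'+o(1).$$
As $|y-\psi(y)|\le\frac23V'$, there are two cases.

- If $y'\le V'/2$, then $k+K$ is a passage with position and speed $(y',V')+o(1)$.
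- If $y'>V'/2$, then $\psi(u^{k+K})=0$, and $k+K+1$ is a passage with position and speed $(y'-V',V')+o(1)$. We call this return a *slip*. The new position is negative.

Fix $K$ and $k_0$ so that the errors in position and speed are at most $dR/20$.

*Step 4: the contradiction.* Start from the passage of Step 2 and follow the returns as long as $V\ge11R$. Then $10R\le V'\le19R$.

If $y\le y_0$, monotonicity gives $y'\le y_0-\psi(y_0)+19dR=y_0-21dR$. So no slip occurs, and the next position is again at most $y_0$. Hence there is at most one slip in total.

By (4.6), each return other than a slip increases $y+V$ by at least $9dR$, while $0\le y+V\le30R$. So there are at most $4/d$ consecutive returns without a slip, and at most $8/d+1$ returns altogether.

Apart from the errors, speed is lost only when $-R<y<0$, and the loss is $|\psi(y)|$. In that case the next position is at least $y+|\psi(y)|$. A nonnegative position stays nonnegative until a slip. So in a run without slips, the intervals $[y,y+|\psi(y)|]$ with $-R<y<0$ are non-overlapping subsets of $[-R,0]$, and the loss is at most $R$.

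There are at most two runs, and the speed errors total at most $(8/d+1)dR/20<R$. Hence $V\ge13R$ throughout, and the returns never stop. This contradicts the bound on their number. □

**Theorem 4.1.** *Let $a>2$, $\kappa>0$ and $0<\lambda<a-1$. There are an invertible matrix $A\in\mathbb R^{2\times2}$, with columns of equal length and $\|A\|^2=1/\lambda$, and a vector $b_0$ with the following property. Take any sequence (4.2) and $b=cb_0$ with $c$ sufficiently large. Then the iterates*
$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{\lambda g}\big(w^k-\lambda A^\top(Aw^k-b)\big),\qquad x^{-1}=x^0=0,$$
*for problem (4.1), with $g(x)=p(x_1)+p(x_2)$, are bounded, do not converge, and have a non-stationary cluster point.*

*Proof.* The scalar map $P=\operatorname{prox}_{\lambda p}$ is odd, Lipschitz and nondecreasing. It satisfies $0\le P(u)\le u$ for $u\ge0$, $P(\lambda\kappa)=0$, and $P(u)=u$ for $|u|\ge a\kappa$. Thus $\psi=\frac12(I-P)$ satisfies the assumptions of Lemma 4.1 with $R=a\kappa$ and $y_0=\lambda\kappa$. Take $\omega$ from that lemma, and choose $A$ and $b_0$ with
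$$A^\top A=\frac1\lambda\Big(I-\frac{\cos^2\omega}2\begin{pmatrix}1&1\\1&1\end{pmatrix}\Big),\qquad b_0=A\begin{pmatrix}0\\1\end{pmatrix}.$$
Put $\xi(x)=(x_1+x_2-c)/2$. The forward step maps $w$ to $(u,c+u)$, where $u=\xi(w)\cos^2\omega$.

Let $\xi^k$ and $u^k$ solve (4.3) with $\xi^0=-c/2$. By Lemma 4.1, $|u^k|\le c/2+C+R$. So $c+u^k\ge2R$ for all $k$ when $c$ is large. By induction,
$$x^{k+1}=(P(u^k),\,c+u^k),\qquad\xi(x^{k+1})=\xi^{k+1}.$$
Hence the iterates are bounded, and they have a cluster point $x=(t,c+t)$ with $|t|\ge6R$ and $c+t\ge2R$. The penalty is constant near $x$, so $\nabla F(x)=tA^\top A(1,1)^\top\ne0$.

If the iterates converged, their limit would be a fixed point of the forward-backward map and hence stationary. So they do not converge. □

**Remark 4.1.** (i) Taking a small fraction of the step size $1/L$ is no general remedy. Apply Lemma 4.1 with $\psi=I-P$ to the scalar problem with $A=\sin\omega/\sqrt\lambda$ and $b=0$. Here $\lambda L=\sin^2\omega$ is arbitrarily small, and FISTA fails from every sufficiently distant starting point.

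(ii) By Remark 2.1, the same iterates arise from the splitting used in [9], with step size $\tilde\lambda=\lambda/(1-\lambda\ell)$.

## 5. CONCLUSION

On weakly convex problems, constant inertial parameters accelerate forward-backward splitting by a factor of order $(L/\ell)^{1/3}$ in the worst case. For damped inertia and $\lambda\le2/L$, additional constant parameters cannot improve this order. A periodic parameter gains the full factor $(L/\ell)^{1/2}$, still with no online rule. Letting the parameter tend to one can destroy convergence on SCAD problems.

The hard instances in Theorem 3.2 are not of the form (4.1), and we do not know whether the cube-root barrier persists within that class. It is also open how much additional inertial parameters can improve the leading constant.

## REFERENCES

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

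[2] Y. Arjevani, O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, Proc. ICML, 2016.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183–202.

[4] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Accelerated methods for nonconvex optimization, SIAM J. Optim. 28 (2018), 1751–1772.

[5] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166 (2015), 968–982.

[6] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001), 1348–1360.

[7] S. Ghadimi, G. Lan, Accelerated gradient methods for nonconvex nonlinear and stochastic programming, Math. Program. 156 (2016), 59–99.

[8] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

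[9] L.O. Jolaoso, Y. Shehu, J.-C. Yao, R. Xu, Double inertial parameters forward-backward splitting method: Applications to compressed sensing, image processing, and SCAD penalty problems, J. Nonlinear Var. Anal. 7 (2023), 627–646.

[10] D. Kim, J.A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021), 192–219.

[11] J.F.C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962), 315–324.

[12] W. Kong, J.G. Melo, R.D.C. Monteiro, Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs, SIAM J. Optim. 29 (2019), 2566–2593.

[13] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[14] J. Lee, C. Park, E.K. Ryu, A geometric structure of acceleration and its role in making gradients small fast, Adv. Neural Inf. Process. Syst. 34, 2021.

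[15] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[16] H. Li, Z. Lin, Accelerated proximal gradient methods for nonconvex programming, Adv. Neural Inf. Process. Syst. 28, 2015.

[17] J. Liang, J. Fadili, G. Peyré, A multi-step inertial forward-backward splitting method for non-convex optimization, arXiv:1606.02118.

[18] D.V. Lindley, The theory of queues with a single server, Proc. Cambridge Philos. Soc. 48 (1952), 277–289.

[19] P. Ochs, Y. Chen, T. Brox, T. Pock, iPiano: Inertial proximal algorithm for nonconvex optimization, SIAM J. Imaging Sci. 7 (2014), 1388–1419.

[20] D. Pasechnyuk-Vilensky, M. Takáč, Two answers on heavy-ball dynamics, arXiv:2610.09912.

[21] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, U.S.S.R. Comput. Math. Math. Phys. 4 (1964), 1–17.

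[22] C. Poon, J. Liang, Geometry of first-order methods and adaptive acceleration, arXiv:2003.03910.

[23] A.B. Taylor, J.M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017), 1283–1313.

[24] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A.B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929.

[25] B. Wen, X. Chen, T.K. Pong, Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, SIAM J. Optim. 27 (2017), 124–145.

[26] Z. Wu, M. Li, General inertial proximal gradient method for a class of nonconvex nonsmooth optimization problems, Comput. Optim. Appl. 73 (2019), 129–158.

[27] D. Zhou, Q. Gu, Lower bounds for smooth nonconvex finite-sum optimization, Proc. ICML, 2019.
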